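# Protecting Databases from Attackers Who Hold a Noisy Copy: Approximate Euclidean Scores Need a Query History

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owners of clinical, biometric and other proprietary collections would like to tell a client how close a query is to their data without giving the data away. Exact distances reveal the records, so a natural remedy is to round, perturb or hash them. We study all such remedies at once. Suppose that a server holds $N$ records in $\mathbb R^d$ and reports the Euclidean distance to the nearest one with relative error $\varepsilon$, using any secret rule that ignores earlier queries. Suppose that an attacker holds a copy of a record with independent isotropic Gaussian noise. We show that polynomially many queries multiply the mean squared error of this copy by $O(\varepsilon+\sqrt{\log(2N)/d})$. The attack walks away from the record, along a flow that expands volume. It also shows that a fixed sketch which resists polynomially many adaptive queries, and separates distances differing by a factor $D\le\sqrt d/15$, needs $\Omega(d/D^2)$ bits. This includes nonlinear and cryptographic sketches. In contrast, for bounded data and a fixed resolution, a server that uses its query history can answer $Q$ queries while revealing a number of bits per record that is logarithmic in $Q$ and independent of $d$.

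## I. Introduction

A large database is expensive to build, and its owner often wants to sell searches without selling the records. Altiparmak, Tosun and Ferhatosmanoglu [1] asked whether similarity search can be offered on these terms. In their *score model*, the client sends $q$ and receives only

$$\rho(q)=\min_{h\in H}|q-h|,$$

where $H\subset\mathbb R^d$ is the set of $N$ records. They showed that exact scores give the database away. They proposed to store summaries of past queries, deny suspicious ones, and share the summaries among replicas. They left open how to measure the protection that results.

Clients seldom need exact scores. We call a score $s$ *accurate* if

$$|s-\rho(q)|\le\varepsilon\max\{\rho(q),c\},$$

where $0<\varepsilon\le1/4$ and $c>0$ is a resolution. A server may spend this freedom on protection, and we consider two kinds of server:

- *History-Free Model.* Once the database and a secret key are fixed, each answer is drawn independently from a distribution that depends only on the current query. The key length and the server's computing power are unlimited. Rounding, added noise, random projections and keyed hashing all belong here.
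- *History Model.* An answer may also depend on earlier queries.

We address two questions:

- Can a sufficiently clever history-free score protect the records?
- How much protection does a history provide?

Our main result concerns an attacker who has a *noisy copy* $Y=h+\sigma z$ of a record $h$, such as an independent measurement of the same patient. Here $z$ is a standard Gaussian vector, independent of the database and the key. The attacker knows $\sigma$ and $\varepsilon$, and $c\le\sigma\sqrt d$. The copy has mean squared error $\sigma^2d$.

1. Against every accurate history-free server, one polynomial-time attack finds $\hat h$ with
$$\mathbb E|\hat h-h|^2\le C\left(\varepsilon+\sqrt{\ln(2N)/d}\right)\sigma^2d,$$
where $C$ is an absolute constant (Theorem 2.1). The records need not be separated.
2. Let $D\le\sqrt d/15$. If a history-free server works from a sketch of fewer than $d/(400D^2)$ bits, an attacker who chooses the record can make it confuse distances that differ by a factor $D$ (Theorem 2.2).
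3. For records in a ball of radius $R\ge c$, an accurate server with a history reveals $O(\varepsilon^{-2}\log(R/\varepsilon c)\log Q)$ bits per record over $Q\ge2$ queries. It denies no query (Theorem 3.1).

For small fixed $\varepsilon$, polynomially many queries, and polynomially many random records in the unit cube, the leakage per record is therefore $\Omega(d)$ bits without a history and $O(\log^2d)$ bits with one.

The attack is a limit on what can be guaranteed. Its polynomial is large and has not been optimized, and it recovers the record only approximately. We use exact real arithmetic and assume that answering rules are measurable.

### A. Related Work

**Discovery through Similarity Queries** The score model goes back to Du and Atallah [2]. Reconstruction from replies that contain the nearest record is studied in [1], [3], [4]. Adler [5] showed experimentally that quantized biometric scores can be inverted. Moran and Nesterova [6] study reconstruction from approximate distances when the responder may adapt to the questions, which corresponds to our history model.

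**Approximately Convex Optimization** Approximately convex functions can require superpolynomially many queries to minimize [7], [8]. The idea behind these bounds suggests a defense. If the record is uniform on the unit sphere, answer $\sqrt{1+|q|^2}$ whenever this is accurate. In high dimensions, an attacker with no other knowledge almost never sees a different answer. Some private knowledge is thus necessary for our first result. We show that a noisy copy is enough, whatever rule the server uses.

**Adaptive Attacks on Sketches** Hardt and Woodruff [9] broke *linear* sketches of the Euclidean norm with polynomially many queries, and Gribelyuk et al. [10] extended this to integer linear sketches. These attacks learn the row space of a matrix. Cherapanamjeri and Nelson [11] give robust sketches whose size is nearly linear in $d$. Boyle, LaVigne and Vaikuntanathan [12] proposed to obtain robust compression from cryptography, and further constructions appear in [13], [14]. We know of no earlier efficient attack on arbitrary distance sketches.

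**Completing Partial Concepts** A deterministic history-free server must commit to an answer even where several are accurate. Alon et al. [15] asked what such a commitment costs for halfspaces with a margin. Blondal et al. [16] proved that every completion has Littlestone dimension $\Omega(\sqrt{\log d})$. For small constant margins we obtain $\Omega(d/\log d)$.

**Techniques** Estimating gradients by Gaussian smoothing is standard [17]. Varying the noise level to force a correlation appears in [9] and in fingerprinting codes [18]. Our new step is to turn this into a pointwise bound on a Laplacian, and to follow the entropy of gradient *ascent*. The defense applies a known method: update a perceptron-like hypothesis only when it errs [19], [20], and count the possible transcripts [21]. A similar method is used for robust streaming in [22].

Section II presents the attack and its consequences for sketches. Section III gives the defense. Section IV compares the two models, Section V treats replicated databases, and Section VI concludes.

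## II. Vulnerabilities in the History-Free Model

We first turn the answers into a smooth potential. We then describe a walk that climbs this potential, and show that its endpoint reveals the record.

Throughout, we rescale so that $\sigma=1$ and take $d$ larger than an absolute constant. The letters $g,z,w_k$ denote independent standard Gaussian vectors. We use the standard bounds

$$\Pr(|g|>2\sqrt d)\le e^{-d/2},\qquad \Pr\left(|x+g|\le\sqrt{d/2}\right)\le e^{-d/16}\quad\text{for all }x. \tag{1}$$

We write $\operatorname{Ent}$ for differential entropy in nats. Since Gaussians maximize entropy for a given second moment, every random vector $X$ in $\mathbb R^d$ satisfies

$$\operatorname{Ent}(X)\le\frac d2\ln\frac{2\pi e\,\mathbb E|X|^2}{d}. \tag{2}$$

### A. From Answers to a Potential

The attack needs only one bit of each score.

**Definition 2.1:** A *test* is a history-free rule with answers in $\{0,1\}$. We write $f(q)$ for the probability of answer 1. The test has *gap* $D>1$ if $f(q)=0$ whenever $\rho(q)\le10\sqrt d$, and $f(q)=1$ whenever $\rho(q)\ge10D\sqrt d$.

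An accurate server with $c\le\sqrt d$ gives a test with gap $1+3\varepsilon$: answer 1 when $s>10(1+\varepsilon)\sqrt d$. This works because $(1-\varepsilon)(1+3\varepsilon)>1+\varepsilon$.

Put $B=200D^2$ and assume $B\le d$. Define

$$P_\tau f(x)=\mathbb E f(x+\sqrt\tau g),\qquad U(x)=d\int_1^B P_\tau f(x)\,d\tau .$$

**Lemma 2.1:** For every test, with or without a gap, $U$ is smooth and satisfies $0\le U\le Bd$, $|\nabla U|\le d^2$ and $\|\nabla^2U\|_F\le d^2$. Its Laplacian is

$$\Delta U=2d\,(P_Bf-P_1f). \tag{3}$$

*Proof:* Differentiating the Gaussian kernel gives

$$\nabla P_\tau f(x)=\tau^{-1/2}\,\mathbb E[f(x+\sqrt\tau g)\,g],\qquad \nabla^2P_\tau f(x)=\tau^{-1}\,\mathbb E[f(x+\sqrt\tau g)(gg^T-I)].$$

We have $\mathbb E\langle u,g\rangle^2=|u|^2$, and $\mathbb E\langle A,gg^T-I\rangle^2=2\|A\|_F^2$ for symmetric $A$. By Cauchy–Schwarz, the two derivatives have norms at most $\tau^{-1/2}$ and $\sqrt2/\tau$. Integrating over $\tau$ gives the bounds. Identity (3) follows by integrating the heat equation $\Delta P_\tau f=2\,\partial_\tau P_\tau f$. ■

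The server has great freedom in choosing the gradient of $U$. The next lemma shows that it has almost none in choosing the Laplacian. Let

$$\delta=C_0\left(\varepsilon+\sqrt{\ln(2N)/d}\right),$$

where $C_0$ is a sufficiently large absolute constant.

**Lemma 2.2:** Suppose that the test has gap $D=1+3\varepsilon$ and that $\delta\le1$. At every $x$ with $\rho(x)\le8\sqrt d$,

(a) $\Delta U(x)\ge2d-1$;

(b) $|U(x)-\rho(x)^2-(B-100)d|\le\delta d$.

*Proof:* (a) By (1), $P_1f(x)\le e^{-d/2}$. Since $10D\sqrt d=\sqrt{Bd/2}$, a union bound over the records gives $1-P_Bf(x)\le Ne^{-d/16}$. The assumption $\delta\le1$ gives $\ln N\le d/32$. Now apply (3).

(b) Write $\rho=\rho(x)$. Let $G$ be the maximum of $|\langle g,x-h'\rangle|/|x-h'|$ over records $h'\ne x$, or 0 if there are none. For a record at distance $a\ge\rho$ from $x$, the squared distance to $x+\sqrt\tau g$ is within $2a\sqrt\tau G$ of $a^2+\tau|g|^2$. Also

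$$a^2-2a\sqrt\tau G\ge\rho^2-2\rho\sqrt\tau G-\tau G^2.$$

Hence, simultaneously for all $\tau\in[1,B]$,

$$\left|\rho(x+\sqrt\tau g)^2-\rho^2-\tau d\right|\le Z:=16\sqrt{Bd}\,G+BG^2+B\left||g|^2-d\right|.$$

So $f(x+\sqrt\tau g)$ is 0 when $\tau d\le100d-\rho^2-Z$, and is 1 when $\tau d\ge100D^2d-\rho^2+Z$. The second threshold is at least $d$. Therefore

$$(B-100D^2)d+\rho^2-Z\ \le\ d\int_1^Bf(x+\sqrt\tau g)\,d\tau\ \le\ (B-100)d+\rho^2+Z .$$

Here $B\le613$ and $D^2-1=O(\varepsilon)$. Since $G$ is the largest absolute value of at most $N$ standard normal variables, $\mathbb EG^2=O(\ln 2N)$. Thus $\mathbb EZ=O(\sqrt{d\ln 2N})$, and taking expectations proves (b). ■

### B. Escape Scheme

The obvious attack descends $U$, and it can be trapped in a local minimum. The algorithm in Figure 1 ascends. By Lemma 2.2(a), ascent expands volume everywhere near the data, so a cloud of starting points cannot be held in place.

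```
input: start x_0, duration t in [1/d, 1/4]
K = d^10,  η = t/K,  J = d^50
for k = 0 to K-1 do
    for i = 1 to J do
        draw τ_i uniformly from [1,B] and a standard Gaussian g_i
        a_i = test(x_k + sqrt(τ_i) g_i)
    v = (d(B-1)/J) Σ_i a_i g_i / sqrt(τ_i)
    x_{k+1} = x_k + η v + η² w_k
```
Fig. 1. Escape algorithm

We analyze the *ideal walk*, in which $v$ is replaced by $v_k=\nabla U(x_k)$. The small Gaussian term hides the difference.

**Lemma 2.3:** For every test and starting point, the actual and ideal walks can be coupled so that they coincide with probability at least $1-1/d$.

*Proof:* Given $x_k$, the vector $v$ is an average of $J$ independent unbiased estimates of $\nabla U(x_k)$. This is where the absence of history is used. Hence

$$\mathbb E|v-\nabla U(x_k)|^2\le d^3B^2/J\le d^{-45}.$$

Two Gaussians with covariance $\eta^4I$ whose means differ by $\eta(v-\nabla U(x_k))$ have total variation distance at most $|v-\nabla U(x_k)|/\eta$. As $\eta\ge d^{-11}$, the two transition laws are within $d^{-11}$ of each other at every point. Sum over the $K$ steps. ■

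**Lemma 2.4:** For every test, the ideal walk has the following properties.

(a) If $x_0$ has a bounded density and a finite second moment, then

$$\operatorname{Ent}(x_K)\ge\operatorname{Ent}(x_0)+\eta\sum_{k<K}\mathbb E\,\Delta U(x_k)-d^{-6}.$$

(b) If $|w_j|\le d$ for all $j$, then for every $k\le K$,

$$\eta\sum_{j<k}|v_j|^2\le U(x_k)-U(x_0)+1 .$$

*Proof:* (a) Every $x_k$ has a bounded density and a finite second moment, so all the entropies are finite. Since $\eta\|\nabla^2U\|_F\le1/2$, the map $x\mapsto x+\eta\nabla U(x)$ is a diffeomorphism of $\mathbb R^d$. It changes entropy by the expectation of

$$\ln\det(I+\eta\nabla^2U)\ge\eta\,\Delta U-\eta^2d^4,$$

where we used $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. Adding independent noise does not decrease entropy. Sum over the steps, using $K\eta^2\le d^{-10}$.

(b) Each step has length at most $2\eta d^2$. Taylor's theorem and Lemma 2.1 give

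$$U(x_{j+1})-U(x_j)\ge\eta|v_j|^2-3\eta^2d^6.$$

The error terms sum to less than 1. ■

### C. Discovering the Record

If $U$ were exactly $|x-h|^2$ plus a constant, the walk would move straight away from $h$. The attacker extrapolates as if this were so. It runs Figure 1 with $x_0=Y$ and $t=1/4$, and computes

$$\lambda=(1+2\eta)^K\in[3/2,\sqrt e],\qquad \tilde h=\frac{\lambda x_0-x_K}{\lambda-1}.$$

It outputs the point $\hat h$ closest to $\tilde h$ in the ball of radius $2\sqrt d$ about $Y$. (If $d<B$, it simply outputs $Y$.)

**Theorem 2.1:** For every database of $N$ records, every record $h$, and every test with gap $1+3\varepsilon$, this attack uses at most $d^{60}$ queries and polynomial time. Given $Y=h+z$, it achieves

$$\mathbb E|\hat h-h|^2\le C\left(\varepsilon+\sqrt{\ln(2N)/d}\right)d .$$

In particular, the bound holds against every accurate history-free server with $c\le\sqrt d$, for every value of its key.

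*Proof:* The attack commutes with translations, so we put $h=0$ and $x_0=z$. We always have $|\hat h|\le|z|+2\sqrt d$, which settles the case $\delta>1$. Assume $\delta\le1$. Then $d$ is large, because $C_0$ is.

Consider the ideal walk, and let $\mathcal E$ be the event that

$$|z|\le2\sqrt d,\qquad \rho(z)^2\ge|z|^2-\delta d,\qquad |w_k|\le d\ \text{ for all }k .$$

A record $h'\neq0$ can violate the middle condition only if $\langle z,h'\rangle/|h'|>\sqrt{\delta d}$. That condition therefore fails with probability at most $Ne^{-\delta d/2}\le e^{-\sqrt d}$. Together with (1), this gives $\Pr(\mathcal E^c)\le d^{-20}$.

We measure the departure from radial motion by

$$A_k=\eta\sum_{j<k}|v_j-2x_j|^2 .$$

The proof has three steps.

*(1) The potential limits how far the walk can go.* Work on $\mathcal E$, and suppose that $|x_j|\le8\sqrt d$ for all $j\le k$. Since $\rho(x_k)\le|x_k|$, Lemmas 2.4(b) and 2.2(b) give

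$$\eta\sum_{j<k}|v_j|^2\le|x_k|^2-|z|^2+3\delta d+1 .$$

Also $|x_{j+1}|^2-|x_j|^2\le2\eta\langle x_j,v_j\rangle+5\eta^2d^4$, so

$$4\eta\sum_{j<k}\langle x_j,v_j\rangle\ge2\left(|x_k|^2-|z|^2\right)-1 .$$

Expanding $A_k$ and using $\delta d\ge1$, we obtain

$$A_k+|x_k|^2\le|z|^2+5\delta d+4\eta\sum_{j<k}|x_j|^2 .$$

By induction on $k$, the right side is at most $(|z|^2+5\delta d)(1+4\eta)^k\le9ed<25d$. Thus $|x_k|\le5\sqrt d$, and so $|x_{k+1}|\le8\sqrt d$. The supposition therefore holds throughout the walk, and on $\mathcal E$ we have

$$A_K+|x_K|^2\le e\left(|z|^2+5\delta d\right). \tag{4}$$

*(2) Entropy forces the walk to go that far.* On $\mathcal E$, Lemma 2.2(a) applies at every step. Elsewhere $\Delta U\ge-2d$ by (3). Hence $\mathbb E\,\Delta U(x_k)\ge2d-2$, and Lemma 2.4(a) gives

$$\operatorname{Ent}(x_K)\ge\operatorname{Ent}(z)+d/2-1.$$

By (2),

$$\mathbb E|x_K|^2\ge d\,e^{1-2/d}\ge e(d-2). \tag{5}$$

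We always have $|x_K|\le|z|+d^2+\eta^2\sum_k|w_k|$, so $\mathbb E|x_K|^4=O(d^8)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most 1 to the left side of (5). Taking expectations in (4) and subtracting gives

$$\mathbb E[A_K\mathbf 1_{\mathcal E}]\le e(d+5\delta d)-e(d-2)+1=O(\delta d). \tag{6}$$

*(3) Nearly radial motion reveals the center.* Unrolling the recursion gives

$$x_K-\lambda x_0=\sum_{j<K}(1+2\eta)^{K-1-j}\left(\eta(v_j-2x_j)+\eta^2w_j\right).$$

On $\mathcal E$, Cauchy–Schwarz bounds the norm of this vector by $\lambda\sqrt{A_K/4}+1\le\sqrt{A_K}+1$. So $|\tilde h|\le2\sqrt{A_K}+2$. The final projection does not increase the error, because on $\mathcal E$ the ball contains $h$. By (6), runs in which $\mathcal E$ holds and the coupling of Lemma 2.3 succeeds contribute $O(\delta d)$ to the mean squared error.

The remaining runs have probability at most $2/d$. Since $|\hat h|\le|z|+2\sqrt d$, Cauchy–Schwarz bounds their contribution by $O(\sqrt d)=O(\delta d)$. ■

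### D. Extension to Sketches

An owner might store only a short hash of each record, so that there is little to reveal. Such a server cannot stay accurate, even if it is allowed a large gap.

**Definition 2.2:** A *$b$-bit sketch* consists of a map $S:\mathbb R^d\to\{0,1\}^b$ and a test for each value of $S$. Queries about $h$ are answered by the test belonging to $S(h)$. An answer to $q$ is *wrong* if it is 1 although $|q-h|\le10\sqrt d$, or 0 although $|q-h|\ge10D\sqrt d$.

**Theorem 2.2:** Let $d$ be sufficiently large, $1<D\le\sqrt d/15$, and $b<d/(400D^2)$. There is a polynomial-time attacker that chooses a record $h$ and, against every $b$-bit sketch, obtains a wrong answer with probability at least $1/4$. It sees only the answers to its queries.

The theorem holds for every value of a secret key, so cryptographic assumptions cannot avoid it.

*Proof:* The attacker draws $h\sim\mathcal N(0,100B^2I)$ and runs Figure 1 from $x_0=h+z$ with $t=1/B$. At every step it also sends the two probes $x_k+g$ and $x_k+\sqrt B\,g'$, with fresh Gaussians. Suppose that it obtains a wrong answer with probability less than $1/4$.

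Consider the ideal walk, whose potential $U$ now depends on $S=S(h)$. If all $|w_k|\le d$, then Lemma 2.4(b), the bound $0\le U\le Bd$, and Cauchy–Schwarz give

$$|x_k-x_0|\le\sqrt{t(Bd+1)}+1\le\tfrac32\sqrt d\quad\text{for all }k.$$

The exceptional event has exponentially small probability, and $\mathbb E|x_K-x_0|^4=O(d^8)$. Hence $\mathbb E|x_K-x_0|^2\le4d$. Since $x_0$ is a centered isotropic Gaussian with $\mathbb E|x_0|^2\ge100B^2d$, inequality (2) gives

$$\operatorname{Ent}(x_K)\le\operatorname{Ent}(x_0)+d\ln\left(1+\frac1{5B}\right)\le\operatorname{Ent}(x_0)+\frac d{5B}. \tag{7}$$

Fix $k$. Except with exponentially small probability, the first probe is within $6\sqrt d$ of $h$, and the second is at least $10D\sqrt d$ away. By Lemma 2.3 and our supposition, their answers are 0 and 1, respectively, with probability at least $3/4-2/d$. The expected difference of the answers is thus at least $1/2-4/d$. By (3), $\mathbb E\,\Delta U(x_k)\ge d-8$.

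Apply Lemma 2.4(a) conditionally on $S$, and average. Conditioning on $b$ bits lowers entropy by at most $b$, so

$$\operatorname{Ent}(x_K)\ge\operatorname{Ent}(x_K\mid S)\ge\operatorname{Ent}(x_0)-b+\frac{d-8}B-d^{-6}.$$

With (7), this gives $b\ge d/(2B)=d/(400D^2)$, a contradiction. ■

The result carries over to strings.

**Corollary 2.1:** Fix $D>1$. Let $\ell$ be sufficiently large, and let $n\ge C_1D^2\ell$ for a suitable absolute constant $C_1$. Consider a history-free sketch of $\{0,1\}^n$ that separates Hamming distance at most $\ell$ from distance at least $D\ell$. If every polynomial-time attacker that chooses the record obtains a wrong answer with probability below $1/5$, then the sketch has $\Omega(\ell/D^4)$ bits.

*Proof:* Use Theorem 2.2 with gap $D'=8D+2$ and $B=200D'^2$. Put $\beta=1/(3\pi B)$, $n'=\lfloor\ell/2\beta\rfloor\le n$ and $d=\lfloor c_1\beta^2n'\rfloor$, where $c_1$ is a small constant. With probability $1-o(1)$, the record and all queries lie in the ball of radius $R=30B\sqrt d$ about the origin.

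Encode $x$ by the signs of $n'$ Gaussian linear forms at $(x,R)\in\mathbb R^{d+1}$, padded with zeros. Inside the ball, the angle between $(x,R)$ and $(y,R)$ lies between $|x-y|/2R$ and $|x-y|/R$. One sign differs with probability equal to this angle divided by $\pi$. These events form a class of VC dimension $O(d)$. By the uniform law of large numbers [23, Section 8.3], with probability at least $0.99$ all their frequencies are within $O(\sqrt{d/n'})\le\beta$ of their probabilities.

Near pairs then have Hamming distance at most $2\beta n'\le\ell$. Far pairs have distance at least $(D'/2-1)\beta n'\ge D\ell$. So a wrong answer for the composed Euclidean sketch is a wrong answer for the Hamming sketch. It follows that $b\ge d/(400D'^2)=\Omega(\ell/D^4)$. ■

Under cryptographic assumptions, even the exact threshold $\ell$ can be tested robustly with a hash whose length is nearly linear in $\ell$, apart from the security parameter [13]. Allowing a constant gap therefore saves little.

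## III. Protection in the History Model

### A. Using Query Histories

Assume that all records lie in the ball of radius $R\ge c$ about the origin. For each record $h$, the server keeps a proxy $p$ and a radius $r$, initially $0$ and $R$. It answers from these alone, and corrects them only when necessary. The procedure is given in Figure 2, with $\theta=\sqrt{1-\varepsilon^2}$.

```
on query q, for each record h with state (p,r) do
    while r > εc/2 do
        u = (q-p)/|q-p|            (u = 0 if q = p)
        if |<h-p,u>| ≥ εr
            p = p + εr sign(<h-p,u>) u;   r = θr
        else if |h-p| ≤ θr
            r = θr
        else exit the while loop
    s_h = sqrt(|q-p|² + r²)
return the smallest s_h
```
Fig. 2. Proxy algorithm

**Lemma 3.1:** Every answer is accurate. Over the life of the server, each record is updated at most $m=\lceil2\varepsilon^{-2}\ln(2R/\varepsilon c)\rceil$ times.

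*Proof:* The invariant $|h-p|\le r$ is preserved, because a move of $p$ lowers $|h-p|^2$ by at least $2\varepsilon^2r^2-\varepsilon^2r^2=\varepsilon^2r^2$. Each update multiplies $r$ by $\theta\le e^{-\varepsilon^2/2}$, which gives the bound $m$.

If the loop ends with $r\le\varepsilon c/2$, then $s_h$ is within $2r\le\varepsilon c$ of $|q-h|$. Otherwise $\theta r<|h-p|\le r$ and $|\langle h-p,q-p\rangle|\le\varepsilon r|q-p|$. In that case

$$\left||q-h|^2-s_h^2\right|\le2\varepsilon r|q-p|+\varepsilon^2r^2\le(\varepsilon+\varepsilon^2)s_h^2 .$$

For $\varepsilon\le1/4$, this puts $s_h$ within $\varepsilon|q-h|$ of $|q-h|$. Taking the minimum over the records preserves accuracy, since both functions $a\mapsto a\pm\varepsilon\max\{a,c\}$ are increasing. ■

### B. Limits on Discovery

**Theorem 3.1:** Consider any attacker that sends $Q$ adaptive queries to this server, with arbitrary prior knowledge and unlimited computing power. Fix its prior knowledge, its coins, and all but $j$ of the records. As those $j$ records vary, at most $2^{jL}$ answer sequences occur, where

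$$L=m\log_2(3Q+1).$$

Thus, conditionally on what was fixed, the answers carry at most $jL$ bits about those records. They multiply the best probability of any successful guess about them by at most $2^{jL}$.

*Proof:* An update is described by the index of its query and one of three symbols: move forward, move backward, or shrink. There are at most $(3Q+1)^m$ lists of updates for one record.

The lists of the $j$ records determine the whole interaction. Indeed, earlier answers determine the next query. That query and the lists determine the new states, and the states determine the answer. This proves the count, and hence the information bound.

Each answer sequence leads to one guess. A union bound over these guesses proves the last claim. ■

The theorem limits the amount revealed. It does not hide whether a vector that the attacker already knows is in the database, since an accurate score must disclose this up to the resolution.

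## IV. Comparison of the History-Free Model and the History Model

Let the records be independent and uniform in $[0,1]^d$, and take $\sigma=c=1$ and $R=\sqrt d$. Let $I$ be the information, in bits, that the answers carry about a record $h$, given $Y$, the other records and the attacker's coins.

Each coordinate of $h$ has variance $1/12$, so $\operatorname{Ent}(h\mid Y)\ge-\frac d2\ln\frac{13}{12}$. Suppose that the attacker achieves $\mathbb E|\hat h-h|^2=\mu d$. By (2), the remaining entropy of $h$ is at most $\frac d2\ln(2\pi e\mu)$. Since $2\pi e\cdot\frac{13}{12}<19$,

$$I\ge\frac d2\log_2\frac1{19\mu}. \tag{8}$$

**Corollary 4.1:** In this setting, let $\ln(2N)\le\varepsilon^2d$.

(a) Against every accurate history-free server, polynomially many queries achieve $\mu=O(\varepsilon)$ and obtain $\frac d2\log_2(1/\varepsilon)-O(d)$ bits.

(b) Against the server of Figure 2, $Q\ge2$ queries obtain $O(\varepsilon^{-2}\log(d/\varepsilon)\log Q)$ bits. Achieving $\mu<1/20$ requires $\log(3Q+1)=\Omega(\varepsilon^2d/\log(d/\varepsilon))$.

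*Proof:* Combine (8) with Theorem 2.1 for (a), and with Theorem 3.1 for (b). ■

For reference, guessing the center of the cube gives $\mu=1/12$.

The same comparison yields the bound for partial concepts. The *Littlestone dimension* of a class is the smallest worst-case number of mistakes of a deterministic online predictor for it [24].

**Corollary 4.2:** There is a constant $\gamma>0$ with the following property. Let $\mathcal F$ be a class of $\pm1$-valued functions on the unit sphere of $\mathbb R^{d+2}$. Suppose that for every unit vector $a$, some member agrees with $u\mapsto\operatorname{sign}\langle u,a\rangle$ wherever $|\langle u,a\rangle|\ge\gamma$. Then $\mathcal F$ has Littlestone dimension $\Omega(d/\log d)$.

*Proof:* Take $N=1$, and fix $\varepsilon$ so small that Theorem 2.1 and (8) give $I\ge d$ for large $d$. Round $q$ and $h$ to the grid of mesh $\varepsilon$, which makes all rules below measurable. With $r=10(1+\varepsilon)\sqrt d$, map the rounded points to

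$$\phi(q)=\left(\frac q{\sqrt d},\frac{|q|^2}d,1\right),\qquad \psi(h)=\left(-\frac{2h}{\sqrt d},1,\frac{|h|^2-r^2}d\right).$$

Then $\langle\phi,\psi\rangle=(|q-h|^2-r^2)/d$, $|\phi|\le1+|q|^2/d$ and $|\psi|=O(1)$. Rounding changes a distance by at most $\varepsilon\sqrt d$. So if the original distance is at most $10\sqrt d$ or at least $10(1+3\varepsilon)\sqrt d$, the inner product has the corresponding sign and has size $\Omega(\varepsilon)|\phi||\psi|$.

For small $\gamma$, the member of $\mathcal F$ assigned to $\psi/|\psi|$, evaluated at $\phi/|\phi|$, is therefore a test with gap $1+3\varepsilon$. The attack extracts $d$ bits from it with $Q=d^{60}$ queries.

Let $k$ be the Littlestone dimension. Given $Y$ and the coins, the answers are determined by the at most $k$ positions at which an optimal predictor errs. Hence $d\le k\log_2(Q+1)$. ■

## V. Protection in Replicated Databases

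The schemes of [1] keep a history for each address or group of addresses, or a common history for all clients. Our results show that this choice matters.

Suppose that histories are separate and that new clients are treated alike. An attacker who can send each query under a new identity then faces a history-free server, and Theorem 2.1 applies. The same holds if every query can be sent to a replica that has been reset.

A common history, on the other hand, needs little communication. Let all replicas hold the states $(p,r)$ and apply updates atomically, in a common order. A query that causes no update is answered locally. By Lemma 3.1, at most $Nm$ updates are ever broadcast, however many queries arrive. The replicas behave as one server, so Theorem 3.1 holds against any coalition of clients.

## VI. Conclusion

We showed that accurate history-free Euclidean scores let an attacker remove all but an $O(\varepsilon+\sqrt{\log(2N)/d})$ fraction of the squared error from a copy with independent Gaussian noise. Secret keys, nonlinear hashing and unlimited computation at the server do not prevent this. For bounded data at a fixed resolution, a common query history reduces the leakage to a logarithm of the number of queries.

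Three questions remain. We do not know how much memory the history needs; our server keeps $d+1$ numbers per record. For large gaps we bound the size of a sketch, but not the leakage of a server that keeps the whole record. Finally, the number of queries in the attack should be reducible by a large amount.
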